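# How Many Words Can Visual Bits Count? A Tight Bound for Bit-Level Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

*In the visual-bit representation of Yang, Jin, Sukthankar and Jurie, an image is summarized by how many of its features switch on each of $T$ linear threshold bits. These counts do not record which bits were on together. We ask how many bits are needed before the counts nevertheless determine the histogram of visual words. For the best vocabulary of $V$ words in $\mathbb R^d$, with $d\ge2$ fixed, and for images that use at most $n$ distinct words, the answer is $\Theta(V^{1/d}n^{1-1/d})$. The bound holds for all $1\le n\le V$ and has no logarithmic factors. Thus $T\ge n$ bits can name $\Theta(T^d)$ words but can count only $\Theta(T^d/n^{d-1})$. Polynomial kernels of fixed degree gain at most a constant factor. With a factor $\log V$ more bits, a linear program recovers the histogram stably. We also determine the answer for random vocabularies up to logarithmic factors.*

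## 1. Introduction

A bag of visual words spends one counter on each word. Yang *et al*. [17] instead encode each feature by $T$ *visual bits*, obtained by thresholding linear projections, and spend one counter on each bit. Since $T$ hyperplanes cut $\mathbb R^d$ into as many as $\Theta(T^d)$ cells, the saving can be large. However, an image with codes 00 and 11 has the same counts as an image with codes 01 and 10. This raises a basic question: **how large a vocabulary survives when counts are kept per bit?**

Several lines of work bear on this question. Har-Peled and Jones [7] study how many hyperplanes separate a point set, which is the case of one word per image. Berendsohn and Kozma [2] study group testing with geometric tests. A hyperplane construction in their paper implies that $O(n^{d+1}V^{1/d})$ bits suffice on a grid. In discrete tomography, Matoušek *et al*. [10] and Lester and Sørensen [9] show that polylogarithmically many generic projections determine any $n$ points. Alpers [1] proves that $O(\sqrt n)$ arbitrary directions suffice for lattice points, which yields $O(n^{3/4}\sqrt V)$ bits in the plane. Petra and Schnörr [12] use expansion to analyze recovery of typical sparse images from a few projections. Two obstacles keep these results from answering our question:

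- Tomographic bounds count directions, and each direction supplies a whole projection. Reading one generic projection takes about $V$ bits, as many as the word histogram itself.
- Disjunct designs and expanders use sparse tests, whose standard analyses control pairwise overlaps or take a union bound over all sets of words. Here the first approach loses a power of $n$ and the second loses a factor $\log V$.

We prove that the optimal number of bits is

$$\Theta_d\big(V^{1/d}\,n^{1-1/d}\big).$$

The exponent has a simple explanation. In a grid of side $V^{1/d}$, any $n$ neighboring words must be cut by about $n$ hyperplanes, and a typical hyperplane cuts them with probability $(n/V)^{1/d}$. The main work is to show that meeting this local requirement, up to a constant, excludes every ambiguity. This includes ambiguities spread over many distant clusters of words.

Our construction borrows several ideas. The potential in Lemma 2 comes from Kaufman's energy method for projections [8]. Matoušek *et al*. [10] also exclude coincidences by finding disjoint spanning trees. Their argument is algebraic and uses unlimited precision, whereas ours is a probability estimate for slabs as wide as the spacing between words. The lower bound is a short application of Guth's partitioning theorem [6], and the decoder analysis follows Berinde *et al*. [3].

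## 2. A Tight Bound for Bit-Level Aggregation

We first define the problem and prove the lower bound. We then give the matching construction and a stable decoder. Proofs not given here are in the appendices.

### 2.1. The Framework

Fix $d\ge2$ and write $\beta=1-1/d\ge1/2$. Constants may depend on $d$ unless stated otherwise. A *vocabulary* is a set $P\subset\mathbb R^d$ of $V\ge2$ points, called words. Its *spread* $\Delta$ is its diameter divided by its smallest pairwise distance. A *bag* is a histogram $\mathbf c\in\mathbb Z_{\ge0}^P$. It is *$n$-sparse* if at most $n$ entries are nonzero, where $1\le n\le V$.

**Visual bits** A visual bit is a function $g(x)=I(x^\top w>b)$, where $I$ is the indicator. More generally, a *bit of degree $\kappa$* is $I(p(x)>0)$ for a polynomial $p$ of degree at most $\kappa$. Bits $g_1,\dots,g_T$ assign to a bag the counts

$$h_k(\mathbf c)=\sum_{x\in P}c_x\,g_k(x),\qquad k=1,\dots,T.$$

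**Faithfulness** The bits are *$n$-faithful* on $P$ if any two $n$-sparse bags with the same number of features and the same counts are equal. Let $T(P,n)$ be the least number of linear bits that are $n$-faithful on $P$. Let $T_d(V,n)$ be the minimum of $T(P,n)$ over vocabularies of $V$ words.

### 2.2. Lower Bound

Call a bit *active* on a set of words if it is not constant on that set.

**Lemma 1** *For any $T$ bits of degree $\kappa$ and any real $t>0$, the vocabulary can be partitioned into at most $C(1+T/t)^d$ groups, each with fewer than $t$ active bits. Here $C=C(d,\kappa)$.*

Appendix A derives this from polynomial partitioning.

**Theorem 1** *If $T$ bits of degree $\kappa$ are $n$-faithful on $V$ words in $\mathbb R^d$, then $T\ge cV^{1/d}n^\beta$, where $c=c(d,\kappa)>0$.*

*Proof.* The codes $(g_1(x),\dots,g_T(x))$ of any $n+1$ or fewer words are affinely independent. Otherwise there is an affine dependence with integer coefficients. Its positive and negative parts are different $n$-sparse bags with the same size and counts.

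It follows that $T\ge\min(n,V-1)\ge n/2$, and that a group with fewer than $n$ active bits has at most $n$ words. Lemma 1 with $t=n$ gives $V\le Cn(1+T/n)^d\le Cn(3T/n)^d$. ∎

**Remark I** Sparse bags may repeat words. Forbidding repetition changes the bound by at most a logarithm. Suppose that $V\ge2n$ and that the bits distinguish only the sets of exactly $n$ words. If $a$ bits are active on some $2n$ words, then $2^n\le\binom{2n}{n}\le(n+1)^a$, so $a\ge t:=n/\log_2(n+1)$. Hence $T\ge t$, and Lemma 1 gives $V\le2nC(2T/t)^d$. That is, $T=\Omega(V^{1/d}n^\beta/\log(n+1))$.

### 2.3. Construction

Scale $P$ so that its smallest distance is 1. Comparing volumes shows that

$$\text{a ball of radius } r\ge1 \text{ contains at most }(3r)^d\text{ words.}\tag{1}$$

**Potential** For a nonempty set $S\subseteq P$ and a word $x$, define

$$U_S(x)=\sum_{y\in S}\frac1{\max(1,|x-y|)},\qquad \Phi(S)=\sum_{x\in S}\frac1{U_S(x)}.$$

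By (1), the $j$th largest term of $U_S(x)$ is at most $3j^{-1/d}$. Therefore

$$U_S(x)\le6|S|^\beta,\qquad \Phi(S)\ge|S|^{1/d}/6.\tag{2}$$

**Slabs** We use bits in parallel pairs. The number of features in the slab

$$\sigma(w,b)=\{x:\ b<x^\top w\le b+1\}$$

is the difference of two bit counts. Let $\mu$ be the measure on slabs under which $w$ is standard Gaussian and $b$ has Lebesgue measure. A slab is *odd* for $S$ if it contains an odd number of words of $S$.

The next two lemmas show that $\Phi$ controls both how easily a set is detected and how many such sets there are.

**Lemma 2** *The slabs that are odd for a nonempty set $S\subseteq P$ have $\mu$-measure at least $\Phi(S)/16$.*

**Lemma 3** *There is $C_0=C_0(d)$ such that, for every $s\ge1$, $q\ge3$ and $Q\subseteq P$ with $|Q|\le q$,*

$$\sum_{S\subseteq Q,\ |S|=s}\exp\big(-s^\beta\Phi(S)\big)\le\exp\big(C_0(s+\ln^3q)\big).$$

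The proofs are in Appendices B and C. Note that Lemma 3 has $s+\ln^3q$ where a direct count of sets would have $s\ln q$.

For a large constant $A$, set

$$N=2n,\qquad \lambda=AN^\beta,\qquad K=d+1,\qquad R=(AN)^{2d+3}.$$

Draw a Poisson process of slabs with intensity $\lambda\mu$. Let $\operatorname{odd}(S)$ be the number of drawn slabs that are odd for $S$. Two kinds of sets can cause trouble:

- A set $S$ with $1\le|S|\le N$ is *weak* if $\operatorname{odd}(S)<\lambda\Phi(S)/32$.
- A set $S$ with $2\le|S|\le N$ is *tangled* if it has $K$ spanning trees whose $K(|S|-1)$ edges all have length at least $R$ and can be assigned distinct drawn slabs, each containing both ends of its edge. An edge that occurs in several trees needs a separate slab for each occurrence.

Figure 1 summarizes the construction.

> - Draw the Poisson slabs, keeping those that contain a word.
> - For each kept slab $\sigma(w,b)$, output the bits $I(x^\top w>b)$ and $I(x^\top w>b+1)$.
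> - Delete every word that lies in a tangled set, or in a weak set of diameter at most $NR$.
> - Output the remaining vocabulary $P'$.

Figure 1. Joint construction of the bits and the vocabulary.

**Lemma 4** *If $A\ge2\cdot6^d$, a given word lies in a tangled set with probability at most $2\cdot6^d/A$.*

**Lemma 5** *If $A\ge14000K$, then $\operatorname{odd}(S)\ge1$ for every nonempty $S\subseteq P'$ with $|S|\le N$.*

The proofs are in Appendices D and E. Combining Lemmas 2–5 gives the following theorem, proved in Appendix F.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is $C=C(d,\varepsilon)$ with the following property. For every vocabulary $P$ of spread $\Delta$ and every $n$, some family of at most $C\Delta n^\beta$ linear bits is $n$-faithful on a subset of at least $(1-\varepsilon)V$ words. If $n\ge\ln^6V$, the subset can be all of $P$.*

Our main result follows.

**Theorem 3** *For every fixed $d\ge2$, uniformly over $V\ge2$ and $1\le n\le V$,*

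$$T_d(V,n)=\Theta\big(V^{1/d}n^{1-1/d}\big).$$

*Proof.* Theorem 1 is the lower bound. For the upper bound, take the grid $\{1,\dots,m\}^d$ with $m=\lceil(2V)^{1/d}\rceil$, whose spread is at most $\sqrt d\,m$. Apply Theorem 2 with $\varepsilon=1/2$ and keep $V$ of the surviving words. ∎

**Remark II** The proof of Theorem 2 shows that the codes of any $2n$ surviving words are linearly independent. Faithfulness therefore extends to histograms with real weights. Also, with signed weights $\alpha_k$, the relevance function $\sum_k\alpha_kg_k$ of [17] can take any prescribed values on any $2n$ words, using the same bits throughout.

### 2.4. Stable Decoding

An extra logarithmic factor removes the deletion step and gives an efficient decoder. Define the *crowding*

$$\Gamma(P,n)=\operatorname{diam}(P)\max_{S\subseteq P,\ |S|\le2n}\ \max_{x\in S}\sum_{y\in S\setminus\{x\}}\frac1{|x-y|}.$$

We have $\Gamma(P,n)\ge1$, and (2) gives $\Gamma(P,n)\le12\Delta n^\beta$. Let $\operatorname{tail}_n(\mathbf c)$ be the $\ell_1$ norm of $\mathbf c$ after its $n$ entries of largest magnitude are removed.

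**Theorem 4** *For every $P$ and $n$, a random construction yields, with probability at least $1-1/V$, at most $C\sqrt d\,\Gamma(P,n)\ln V$ linear bits with the following property. For every $\mathbf c\in\mathbb R^P$ and every error vector $\xi$, a linear program given the counts $\mathbf h(\mathbf c)+\xi$ returns $\hat{\mathbf c}$ with*

$$\|\hat{\mathbf c}-\mathbf c\|_1\le4\operatorname{tail}_n(\mathbf c)+\|\xi\|_1/\ln V.$$

*The constant $C$ is absolute.*

The proof is in Appendix G.

## 3. Evaluation

We compare the bounds with earlier constructions on the grid, and then examine two other vocabularies.

### 3.1. Baseline Constructions

The first baseline is [2, Lemma 4]. It gives $O(t^{d+1}V^{1/d})$ hyperplanes such that, for any grid point and any $t$ others, some hyperplane contains the first and none of the others. Taking $t=2n-1$ and two bits per hyperplane gives an $n$-faithful family. Reducing its Vandermonde normal vectors modulo a prime of order $n$ lowers the cost to $O(n^2V^{1/d})$.

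The second baseline is [1, Corollary 5.2]. A nonzero finitely supported function on $\mathbb Z^2$ whose line sums vanish in $k$ directions has support of size at least $2k^2/9-O(k\log k)$. So the $O(\sqrt n)$ shortest lattice directions suffice. Each has $O(n^{1/4}\sqrt V)$ lines that contain grid points.

### 3.2. Results

Table 1. Number of bits for $n$-faithfulness on a grid of $V$ words.

| Method | $d=2$ | Fixed $d\ge2$ |
|---|---|---|
| From [2], with reduced normals | $O(n^2\sqrt V)$ | $O(n^2V^{1/d})$ |
| From [1] | $O(n^{3/4}\sqrt V)$ | – |
| Theorem 4, stable decoding | $O(\sqrt{nV}\log V)$ | $O(n^\beta V^{1/d}\log V)$ |
| Theorem 2, on 99% of the grid (all of it if $n\ge\ln^6V$) | $O(\sqrt{nV})$ | $O(n^\beta V^{1/d})$ |
| Theorem 1, any vocabulary | $\Omega(\sqrt{nV})$ | $\Omega(n^\beta V^{1/d})$ |

Random words are harder to separate than grid words because some pairs are very close. The next result extends the case $n=1$, due to [7], to every $n$.

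**Theorem 5** *Let $P$ consist of $V$ independent uniform points of $[0,1]^d$. With probability $1-o(1)$, simultaneously for all $n$, the quantity $T(P,n)$ is within a factor $(\log V)^{O(1)}$ of*

$$V^{2/(d+1)}+V^{1/d}n^{1-1/d}.$$

So, up to logarithms, counting as many as $V^{1/(d+1)}$ distinct random words costs no more than naming one. For other vocabularies, counting two words can already cost as much as the full histogram. Our example is a version of the stretched grid of Bukh *et al*. [4].

**Theorem 6** *For $m\ge2$, the vocabulary $P=\{(i,(2m)^j):1\le i,j\le m\}$ satisfies $T(P,1)\le2(m-1)$ and $T(P,2)\ge(m-1)^2/6$.*

Thus the spread in Theorem 2 cannot be replaced by $T(P,1)$ in a bound for the whole vocabulary. Both theorems are proved in Appendix H.

## 4. Conclusion

Counting per bit reduces the largest usable vocabulary by a factor $\Theta(n^{d-1})$. Random pairs of parallel bits attain this limit, and neither training nor a polynomial kernel of fixed degree can improve its order.

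The result concerns features that have been quantized to words, and recovery of the whole histogram. A particular classification task may need fewer bits. Three questions remain open: the sharp dependence on $d$, which matters for descriptors such as SIFT; the logarithmic gap in Remark I for bags without repetition; and whether stable decoding needs the factor $\log V$.

## References

[1] A. Alpers. A quadratic lower bound for lattice sets not determined by their X-rays. arXiv:2612.15212, 2026.

[2] B. A. Berendsohn and L. Kozma. Geometric group testing. arXiv:2004.14632, 2020.

[3] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. arXiv:0804.4666, 2008.

[4] B. Bukh, J. Matoušek, and G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel J. Math.*, 182, 2011.

[5] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

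[6] L. Guth. Polynomial partitioning for a set of varieties. *Math. Proc. Cambridge Philos. Soc.*, 159, 2015.

[7] S. Har-Peled and M. Jones. On separating points by lines. arXiv:1706.02004, 2017.

[8] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

[9] C. G. Lester and R. H. Sørensen. How many sorted projections determine any $n$ points in $\mathbb R^k$? arXiv:2611.06470, 2026.

[10] J. Matoušek, A. Přívětivý, and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM J. Discrete Math.*, 22, 2008.

[11] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 36, 1961.

[12] S. Petra and C. Schnörr. Average case recovery analysis of tomographic compressive sensing. arXiv:1208.5894, 2012.

[13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

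[14] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[15] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 36, 1961.

[16] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[17] L. Yang, R. Jin, R. Sukthankar, and F. Jurie. Unifying discriminative visual codebook generation with classifier training for object category recognition. In *Computer Vision and Pattern Recognition*, 2008.

## Appendix A. Proof of Lemma 1

We use the hypersurface case of Guth's theorem [6]. Given the zero sets of $T$ nonzero polynomials of degree at most $\kappa$ on $\mathbb R^d$ and an integer $r\ge1$, there is a nonzero polynomial $F$ of degree at most $r$ such that each component of $\{F\ne0\}$ meets at most $C_1T/r$ of the zero sets. Here $C_1=C_1(d,\kappa)$. There are $O_d(r^d)$ components [16].

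Subtract a small positive constant from the polynomial of each bit. This keeps all bit values on $P$ and ensures that none of the polynomials vanishes at a word. Apply the theorem with $r=\lfloor C_1T/t\rfloor+1$.

Move each word slightly, so that it lies in $\{F\ne0\}$ and keeps its code. Group the words by component. Components are connected, so a bit can be active on a group only if its zero set meets the component. This happens for at most $C_1T/r<t$ bits. ∎

## Appendix B. Proof of Lemma 2

Fix $w$ and write $t_x=x^\top w$. The word $x$ lies in $\sigma(w,b)$ exactly when $t_x-1\le b<t_x$. Put $\delta_x=1/(4U_S(x))\le1/4$. Call $x\in S$ *isolated* if, for every other $y\in S$, both $t_y$ and $t_y-1$ are farther than $\delta_x$ from $t_x$.

For Gaussian $w$, the density of $t_x-t_y$ is at most $1/(\sqrt{2\pi}|x-y|)$. Hence

$$\Pr[x\text{ is not isolated}]\le\sum_{y\in S\setminus\{x\}}\frac{4\delta_x}{\sqrt{2\pi}\,|x-y|}\le\frac1{\sqrt{2\pi}}<\frac12.$$

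Suppose that $x$ is isolated. As $b$ crosses the interval $(t_x-\delta_x/2,\ t_x+\delta_x/2)$, the parity of $|\sigma(w,b)\cap S|$ changes exactly once, at the midpoint. So the slab is odd on half of this interval.

The intervals of two isolated words are disjoint, because $|t_x-t_y|>\max(\delta_x,\delta_y)$. The odd values of $b$ thus have measure at least $\sum_{x\text{ isolated}}\delta_x/2$. Averaging over $w$ gives at least $\sum_x\delta_x/4=\Phi(S)/16$. ∎

## Appendix C. Proof of Lemma 3

For a set $S$ of size $s$, put $\ell(x)=s^\beta/U_S(x)$. Let $J$ be the least integer with $2^J\ge\ln q$, so that $2^J\le2\ln q$. Partition $S$ into

$$S_0=\{\ell\le1\},\qquad S_j=\{2^{j-1}<\ell\le2^j\}\ \ (1\le j\le J),\qquad S_*=\{\ell>2^J\}.$$

Then

$$s^\beta\Phi(S)=\sum_{x\in S}\ell(x)\ge\sum_{j=1}^J2^{j-1}|S_j|+|S_*|\ln q.\tag{3}$$

**Each $S_j$ is covered by few balls.** Let $0\le j\le J$ and $r_j=2^{j+1}s^{1/d}$. For $x\in S_j$ we have $U_S(x)\ge s^\beta/2^j$. Words farther than $r_j$ from $x$ contribute at most $s/r_j=s^\beta/2^{j+1}$ to this potential.

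If $k$ words of $S$ lie within $r_j$ of $x$, then (2) gives $6k^\beta\ge s^\beta/2^{j+1}$. Since $\beta\ge1/2$, this implies $k\ge s/(144\cdot4^j)$.

Choose a maximal set $Z_j\subseteq S_j$ with pairwise distances greater than $2r_j$. The balls of radius $r_j$ about its points are disjoint, so $|Z_j|\le144\cdot4^j$. By maximality, the balls of radius $2r_j$ cover $S_j$. By (1), they contain at most

$$M_j=144\cdot4^j(12\cdot2^j)^d\,s$$

words.

**Summation.** We have $\sum_{j\le J}144\cdot4^j\le768\ln^2q$. So there are at most $(q+1)^{768\ln^2q}$ possible lists $(Z_0,\dots,Z_J)$.

Fix a list. Sum independently over all subsets $S_j$ of the corresponding balls and all $S_*\subseteq Q$. By (3), the sets $S$ with this list contribute at most

$$2^{M_0}\prod_{j=1}^J\big(1+e^{-2^{j-1}}\big)^{M_j}\,(1+1/q)^q\le\exp\Big(1+M_0+\sum_{j\ge1}M_je^{-2^{j-1}}\Big).$$

The series converges and the exponent is $O_d(s)$. Multiplying by the number of lists proves the lemma. ∎

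## Appendix D. Proof of Lemma 4

The slabs containing two distinct words $x,y$ have measure

$$\mathbb E\big(1-|w^\top(x-y)|\big)_+\le1/|x-y|.$$

Put $p_{xy}=\lambda/|x-y|$ if $|x-y|\ge R$, and $p_{xy}=0$ otherwise. Summing over dyadic shells with (1), and recalling that $K=d+1$, we get

$$\sum_yp_{xy}^K\le\sum_{i\ge0}(6\cdot2^iR)^d\Big(\frac\lambda{2^iR}\Big)^K=\frac{2\cdot6^d\lambda^K}{R}=:\eta.\tag{4}$$

We use the multivariate Mecke formula [5]. For measurable families of slabs $E_1,\dots,E_m$, the expected number of tuples of distinct drawn slabs with $\sigma_i\in E_i$ is $\prod_i\lambda\mu(E_i)$.

A set $S$ of size $s$ has $s^{s-2}$ spanning trees $\tau$. The Mecke formula and Hölder's inequality give

$$\Pr[S\text{ is tangled}]\le\Big(\sum_\tau\prod_{yz\in\tau}p_{yz}\Big)^K\le(s^{s-2})^{K-1}\sum_\tau\prod_{yz\in\tau}p_{yz}^K.$$

Now sum over the sets $S$ of size $s$ that contain a given word $x$. Every pair $(S,\tau)$ arises from a tree on $\{1,\dots,s\}$ by placing vertex 1 at $x$ and the other vertices at words. For each such tree, summing over the placements one leaf at a time gives at most $\eta^{s-1}$, by (4). The probability that $x$ lies in a tangled set is therefore at most

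$$\sum_{s=2}^N(s^{s-2})^K\eta^{s-1}\le\sum_{s\ge2}(N^K\eta)^{s-1}.$$

Since $N\lambda\le(AN)^2$, we have $N^K\eta\le2\cdot6^d/(AN)\le6^d/A\le1/2$. The last sum is at most $2\cdot6^d/A$. ∎

## Appendix E. Proof of Lemma 5

Let $L(S)$ be the number of drawn slabs that contain two words of $S$ at distance at least $R$.

**Step 1: few slabs join distant words.** We claim that

$$L(S)\le K|S|\qquad\text{for all }S\subseteq P'\text{ with }|S|\le N.\tag{5}$$

Suppose not. Choose one distant pair from each counted slab, obtaining a multigraph on $S$ with more than $K|S|$ edges. Let $W\subseteq S$ be minimal subject to having at least two vertices and spanning at least $K(|W|-1)$ edges.

Partition $W$ into $r\ge2$ parts. By minimality, each part $B$ spans at most $K(|B|-1)$ edges, so at least $K(r-1)$ edges join different parts. By the theorem of Nash-Williams and Tutte [11, 15], a multigraph with this property for every partition has $K$ edge-disjoint spanning trees. Then $W$ is tangled, which is impossible in $P'$.

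**Step 2: each cluster has many odd slabs.** Suppose that $S\subseteq P'$ has size $s$ with $1\le s\le N$, and that $\operatorname{odd}(S)=0$. Join words of $S$ at distance less than $R$, and call the resulting components *clusters*. A cluster $B$ has diameter at most $NR$, so it is not weak. By (2),

$$\operatorname{odd}(B)\ge\frac{\lambda|B|^{1/d}}{192}=\frac A{192}\,|B|\Big(\frac N{|B|}\Big)^\beta.$$

For $j\ge0$, let $\mathcal B_j$ be the family of clusters with $s2^{-j-1}<|B|\le s2^{-j}$. Let $s_j$ be their total size. Then $|\mathcal B_j|<2^{j+1}$ and

$$\sum_{B\in\mathcal B_j}\operatorname{odd}(B)\ge\frac A{192}\,2^{j/2}s_j.\tag{6}$$

**Step 3: these slabs cannot all cancel.** Fix $j$. Let $a_k$ be the number of drawn slabs that are odd for at least $k$ clusters of $\mathcal B_j$. We show that $a_k\le6Ks/k$.

A slab that is odd for one cluster must meet another, since $\operatorname{odd}(S)=0$. So $a_1\le L(S)\le Ks$.

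For $k\ge2$, keep each cluster of $\mathcal B_j$ independently with probability $1/k$, and let $S'$ be the union of those kept. A slab counted by $a_k$ meets at least two kept clusters with probability at least

$$\binom k2k^{-2}(1-1/k)^{k-2}=\tfrac12(1-1/k)^{k-1}>\tfrac16.$$

By (5), $a_k/6\le\mathbb E\,L(S')\le K\,\mathbb E|S'|\le Ks/k$, as required. Consequently

$$\sum_{B\in\mathcal B_j}\operatorname{odd}(B)=\sum_{1\le k<2^{j+1}}a_k\le6Ks(j+1).\tag{7}$$

Combining (6) and (7) and summing over $j$ yields

$$s=\sum_js_j\le\frac{1152Ks}A\sum_{j\ge0}(j+1)2^{-j/2}<\frac{13824Ks}A<s,$$

a contradiction. ∎

## Appendix F. Proof of Theorem 2

We use the standard tail bounds [13] for a Poisson variable $X$ with mean $m$. For $t\ge0$ and $0\le u\le1$,

$$\Pr[X\le m-t]\le e^{-t^2/(2m)},\qquad \Pr[X\ge(1+u)m]\le e^{-u^2m/3}.\tag{8}$$

**Weak sets are rare.** By Lemma 2, $\operatorname{odd}(S)$ is Poisson with mean at least $\lambda\Phi(S)/16$. So $S$ is weak with probability at most $\exp(-\lambda\Phi(S)/128)$.

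Let $|S|=s\le N$ and $A\ge256$. Split the exponent in half and apply (2) to one half. Since $N^\beta s^{1/d}\ge\max(s,\sqrt N)$,

$$\frac{\lambda\Phi(S)}{128}\ge s^\beta\Phi(S)+\frac{AN^\beta s^{1/d}}{1536}\ge s^\beta\Phi(S)+\frac{A(s+\sqrt N)}{3072}.$$

For $|Q|\le q$ and $q\ge3$, Lemma 3 now gives

$$\Pr[Q\text{ contains a weak set}]\le\sum_{s\ge1}\exp\Big(C_0(s+\ln^3q)-\frac{A(s+\sqrt N)}{3072}\Big).\tag{9}$$

Let $Q$ consist of the words within distance $NR$ of a given word, and take $q=(3NR)^d$. Then $\ln^3q=O_d(\ln^3(AN))=O_d(\sqrt{AN})$. So the right side of (9) tends to zero as $A\to\infty$, uniformly in $N$ and $P$.

Together with Lemma 4, this lets us fix $A=A(d,\varepsilon)\ge14000K$ so that each word is deleted with probability at most $\varepsilon/4$. By Markov's inequality, $|P'|\ge(1-\varepsilon)V$ with probability at least $3/4$.

**Number of bits.** For fixed $w$, the offsets $b$ for which the slab contains a word lie in an interval of length $1+\Delta|w|$. The expected number of kept slabs is thus at most $\lambda(1+\sqrt d\,\Delta)$. With probability at least $3/4$, the number of bits is at most $8\lambda(1+\sqrt d\,\Delta)=O(\Delta n^\beta)$. Fix an outcome in which both events hold.

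**Faithfulness.** Let $\nu$ be a nonzero integer vector supported on at most $N=2n$ words of $P'$. Divide it by the greatest common divisor of its entries. The set $S$ of words with odd entries is then nonempty. By Lemma 5, some drawn slab is odd for $S$. The sum of $\nu$ over that slab is odd, hence nonzero, so one of the slab's two bits has a nonzero count on $\nu$. Applying this to the difference of two $n$-sparse bags proves faithfulness on $P'$.

**Large $n$.** If $n\ge\ln^6V$, apply (9) with $Q=P$ and $q=\max(V,3)$, for which $\ln^3q\le\sqrt N$. For $A$ large enough, with probability at least $3/4$ there is no weak set at all. Then every nonempty $S\subseteq P$ of size at most $N$ has an odd slab. The preceding two paragraphs apply with $P$ in place of $P'$. ∎

## Appendix G. Proof of Theorem 4

Scale $P$ to diameter 1 and write $\Gamma=\Gamma(P,n)$. Put

$$\theta=1/56,\qquad \omega=\theta/\Gamma,\qquad D=20\theta^{-2}\ln V.$$

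Draw thin slabs $\{b<x^\top w\le b+\omega\}$ from a Poisson process with intensity $(D/\omega)\mu$ on the parameters $(w,b)$. Keep those containing a word, and use two bits for each. Their expected number is at most $m_0=D(1+\sqrt d/\omega)$.

**Expansion.** The number $\deg x$ of slabs containing $x$ has mean $D$. The number containing both $x$ and $y$ has mean at most $D\omega/|x-y|$. By Bonferroni's inequality, the number of slabs meeting a set of $s\le2n$ words has mean between $(1-\theta)Ds$ and $Ds$. By (8), this number is below $(1-2\theta)Ds$ with probability at most $V^{-10s}$.

Also by (8), a given degree exceeds $(1+\theta)D$ with probability at most $V^{-6}$. The same bound holds for the event that more than $2m_0$ slabs are kept. All these failure probabilities sum to at most $2V^{-9}+V^{-5}+V^{-6}\le1/V$.

Assume that no failure occurs. Then the number of bits is as claimed, every degree is at least $(1-2\theta)D$, and

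$$\sum_\sigma(|\sigma\cap S|-1)_+\le3\theta D|S|\qquad\text{whenever }|S|\le2n.\tag{10}$$

The rest is the expander argument of [3] (see also [14]), adapted to unequal degrees.

**Null space inequality.** Let $M$ be the slab–word incidence matrix, and let $\nu\in\mathbb R^P$. Order the words by decreasing $|\nu_x|$. Cut them into consecutive blocks $S_0,S_1,\dots$ of size $n$, the last possibly smaller.

For $x\in S_0$, let $a_x$ count the slabs containing $x$ and an earlier word. For $y\notin S_0$, let $a_y$ count the slabs containing $y$ and meeting $S_0$. In each slab meeting $S_0$, compare the first word with all the others by the triangle inequality. Summing gives

$$\|M\nu\|_1\ge\sum_{x\in S_0}(\deg x-2a_x)|\nu_x|-\sum_{y\notin S_0}a_y|\nu_y|.$$

By (10), the first $k\le n$ values $a_x$ sum to at most $3\theta Dk$. Summation by parts gives $\sum_{x\in S_0}a_x|\nu_x|\le3\theta D\|\nu_{S_0}\|_1$.

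For $i\ge1$, applying (10) to $S_0\cup S_i$ gives $\sum_{y\in S_i}a_y\le6\theta Dn$. Moreover $|\nu_y|\le\|\nu_{S_{i-1}}\|_1/n$ on $S_i$. Hence $\|M\nu\|_1/D\ge(1-8\theta)\|\nu_{S_0}\|_1-6\theta\|\nu\|_1$. Since $14\theta=1/4$, every set $S$ of at most $n$ words satisfies

$$\|\nu_S\|_1\le\|M\nu\|_1/D+\|\nu\|_1/4.\tag{11}$$

**Decoder.** Subtracting paired bit counts gives $\mathbf u=M\mathbf c+\xi'$ with $\|\xi'\|_1\le\|\xi\|_1$. Let $\hat{\mathbf c}$ minimize

$$\|\mathbf z\|_1+(2/D)\|M\mathbf z-\mathbf u\|_1,$$

which is a linear program. Put $\nu=\hat{\mathbf c}-\mathbf c$, and let $S$ index the $n$ entries of $\mathbf c$ of largest magnitude. The triangle inequality gives

$$\|\hat{\mathbf c}\|_1\ge\|\mathbf c\|_1+\|\nu\|_1-2\|\nu_S\|_1-2\operatorname{tail}_n(\mathbf c).$$

Comparing the objective at $\hat{\mathbf c}$ and at $\mathbf c$ therefore yields

$$\|\nu\|_1-2\|\nu_S\|_1+(2/D)\|M\nu\|_1\le2\operatorname{tail}_n(\mathbf c)+(4/D)\|\xi\|_1.$$

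By (11), the left side is at least $\|\nu\|_1/2$. The theorem follows because $D\ge8\ln V$. ∎

## Appendix H. Proofs of Theorems 5 and 6

**Theorem 5.** Faithful bits give distinct codes to distinct words. By [7, Corollary 3.13], with high probability, separating $V$ uniform points of $[0,1]^d$ requires $\Omega(V^{2/(d+1)}\log\log V/\log V)$ hyperplanes. Theorem 1 supplies the other term of the lower bound.

For the upper bound, put $\delta=V^{-2/(d+1)}$. The expected number of words with a neighbor within distance $\delta$ is $O(V^2\delta^d)=O(1/\delta)$. With probability $1-o(1)$ there are at most $\delta^{-1}\ln V$ of them. Give each a slab that contains no other word. Their multiplicities can then be read off and subtracted from all other counts. Let $P_0$ be the set of remaining words.

Divide the cube into $\lceil V^{1/d}\rceil^d$ equal cells. With probability $1-o(1)$, each cell contains $O(\ln V)$ words. Then, for some constant $C_2$, a ball of radius $r\ge V^{-1/d}$ contains at most $C_2Vr^d\ln V$ words.

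For $j>C_2\ln V$, the $j$th nearest neighbor of a word is therefore at distance at least $(j/(C_2V\ln V))^{1/d}$. All distances within $P_0$ are at least $\delta$. Hence, for every $n$,

$$\Gamma(P_0,n)=O\big((\delta^{-1}+V^{1/d}n^\beta)\ln V\big).$$

Theorem 4, applied to $P_0$ with sparsity $\min(n,|P_0|)$, completes the proof. ∎

**Theorem 6.** Horizontal and vertical lines between consecutive rows and columns give $T(P,1)\le2(m-1)$.

The grid has $(m-1)^2$ elementary rectangles. The two diagonals of each are 2-sparse bags of the same size, so some bit must distinguish them. We show that one bit does so for at most six rectangles.

A bit that ignores the second coordinate distinguishes none. Any other bit, after complementing if necessary, selects the words below the graph of an affine function $\phi$, strictly or weakly. Suppose that it selects the lowest $J(i)$ words in column $i$.

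On the rectangle with columns $i,i+1$ and rows $j,j+1$, the counts of the two diagonals differ by $I(J(i)=j)-I(J(i+1)=j)$. So each change in the monotone sequence $J$ accounts for at most two rectangles.

The numbers $\phi(1),\dots,\phi(m)$ form an arithmetic progression. Its nonpositive terms give $J=0$, and its smallest positive term gives one further value. The remaining positive terms lie within a factor $m$ of each other. Their range contains at most one power of $2m$, so they give at most two values. Thus $J$ takes at most four values and changes at most three times. ∎
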